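\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rcut}{R_{\mathrm{cut}}}
\newcommand{\Rrt}{R_{\mathrm{routing}}}
\newcommand{\Rth}{R_{\mathrm{[Th.1]}}}
\newcommand{\Mth}{M_{\mathrm{[Th.1]}}}
\newcommand{\Mold}{M_{\mathrm{WTJP}}}

\begin{document}

\title{The Cut-Set Bound for Combination Networks with Uncoded
Cache Placement Is Tight within a Factor $1+O\big((\log r)/r\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
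\maketitle

\begin{abstract}
We consider the worst-case max-link load of the $(H,r,M,N)$ combination network. A server with $N$ files feeds $H$ relays, and every set of $r\ge2$ relays serves one of $K=\binom Hr$ users, each of which caches $M$ files. We design a binary linear network code, based on free Lie algebras, that carries coded multicast messages to users who have no relay in common. Under uncoded placement, its load is within a factor $1+O((\log r)/r)$ of the cut-set bound, uniformly in $H$, $M$ and $N$. This gives the asymptotically exact tradeoff under uncoded placement as $r\to\infty$. Against arbitrary schemes, the gap is below $11.4$ for all parameters, below $5.7$ if $N\ge K$, and at most $2.00884+O((\log r)/r)$. A coded caching gain $g$ is achieved with $KM/N=g(rg)^{1/(r-1)}$ whenever this number is below $K$. The asymmetric coded placement of Wan, Tuninetti, Ji and Piantanida needs $KM/N\ge (g-1)H/r^2$. All results are for large file sizes.
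\end{abstract}

\section{Introduction}
A cache lets a user download data while the network is idle and benefit from it when the network is busy. The caches are filled in a \emph{placement phase}, before the requests are known. The placement is called uncoded if the caches hold plain bits of the library. In the \emph{delivery phase} every user asks for a file, and the cost of a scheme is the traffic caused by the worst combination of requests.

For $K$ users behind one \emph{shared link}, Maddah-Ali and Niesen (MAN)~\cite{man} showed that one coded transmission can serve $t+1$ users, where $t=KM/N$, $N$ is the number of files and $M$ is the cache size. The shared-link tradeoff is now known exactly under uncoded placement~\cite{wtp,yma}, and within a factor $2.00884$ in general~\cite{yma2}.

\paragraph*{\textbf{Combination networks}}
Much less is known when relays separate the server from the users. The standard model is the combination network~\cite{ji}. It has $H$ cacheless relays, each with its own link from the server, and one user for each set of $r$ relays. Performance is measured by the load of the busiest link. The factor by which a scheme improves on routing is its \emph{coded caching gain}.

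\paragraph*{\textbf{Past work with uncoded placement}}
Ji et al.~\cite{ji} gave the first schemes and a cut-set bound. Tang and Ramamoorthy~\cite{tr} ran one MAN scheme per relay when $r$ divides $H$. Delivery schemes adapted to the topology appear in~\cite{wanbounds,wanmulti,wandelivery}, and schemes with small subpacketization in~\cite{ywy,cheng}. Converse bounds stronger than the cut-set bound were proved in~\cite{wanbounds}, together with exact results in special cases such as $r=H-1$. For general $H$, $r$ and $M$, with $N\ge K$ and uncoded placement, the published optimality guarantees that we know of are the factors $H/r$ and $1+t/r$; see~\cite{wandelivery}. Neither is bounded, whatever the value of $r$.

\paragraph*{\textbf{Past work with coded placement}}
Zewail and Yener~\cite{zy} used an MDS code to run one MAN scheme per relay for all $H$ and $r$. Wan, Tuninetti, Ji and Piantanida (WTJP)~\cite[Theorem~1]{wtjp} lowered the memory needed for a given gain by letting relays share coded subfiles. They asked whether any known scheme is within a constant factor of a known converse. Another asymmetric placement~\cite{wanasym} is exactly optimal when $M/N\ge 1-(H-r+1)/K$. In all three schemes, the users served by a multicast message share a relay.

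\paragraph*{\textbf{Contributions}}
We remove the need for a shared relay by coding across many multicast messages at once. For $H\ge r\ge2$ and large files we prove the following.
\begin{itemize}
\item Under uncoded placement, the optimal load equals the cut-set bound up to a factor $1+O((\log r)/r)$, uniformly in $H$, $M$ and $N$. The factor is at most $4\sqrt2$ for every $r$, and at most $2\sqrt2$ if $N\ge K$.
\item With no restriction on the placement, the same statements hold after multiplying by the shared-link factor $2.00884$.
\item Gain $g$ is achievable with $t=g(rg)^{1/(r-1)}$, provided $t<K$. For fixed $r$, $H\to\infty$ and $2\le g=o(H^{r-1})$, this is a vanishing fraction of the memory in~\cite[Theorem~1]{wtjp}. The schemes of~\cite{zy,wtjp} are not within a constant factor of the optimal load.
\end{itemize}
Our placements and multicast messages are those of~\cite{man,mandec,yma}, and the converse is the cut-set argument of~\cite{ji} combined with~\cite{yma,yma2}. Sending shared-link messages through a separate network code is the approach of~\cite{ji,wandelivery,nma}. The new ingredient is that code and its analysis. Recovering data from a few separately encoded messages is also the subject of simultaneous message protocols~\cite{bgkl} and locally decodable codes~\cite{kt}, and graded algebras have been used to build storage codes~\cite{dw}. These works influenced our point of view, but the proofs do not use them.

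\paragraph*{\textbf{Paper Organization}}
Section~\ref{sec:model} contains the model and the known results that we need. Section~\ref{sec:main} states and proves our results and compares them with earlier schemes. Section~\ref{sec:concl} lists what remains open.

\section{System Model and Related Results}\label{sec:model}

\subsection{Notation}
Throughout, $H\ge r\ge2$. We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$, and
\[
K=\binom Hr,\qquad K_1=\binom{H-1}{r-1}=\frac{rK}{H},\qquad \mu=\frac MN,\qquad t=K\mu .
\]
The set of relays of user $k\in[K]$ is $\Hc_k$. For real $x$ we let $\binom xj=x(x-1)\cdots(x-j+1)/j!$. The map $x\mapsto\binom xr$ is an increasing bijection from $(r-1,\infty)$ onto $(0,\infty)$, and $r\binom xr=x\binom{x-1}{r-1}$.

\begin{lem}\label{lem:binom}
If $x,y>r-1$, $a\ge1$ and $\binom yr\le a^r\binom xr$, then $y\le ax-(a-1)(r-1)/2$.
\end{lem}
\begin{IEEEproof}
With $c=(r-1)/2$, the claim reads $y-c\le a(x-c)$. This is clear if $y\le x$. If $y>x$, the function $i\mapsto\ln\frac{y-i}{x-i}$ is convex on $[0,r-1]$. Jensen's inequality then gives $r\ln\frac{y-c}{x-c}\le\sum_{i=0}^{r-1}\ln\frac{y-i}{x-i}\le r\ln a$.
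\end{IEEEproof}

\subsection{System Model}
The files $F_1,\dots,F_N$ are independent and uniform, with $B$ bits each. User $k$ stores at most $MB$ bits computed from the files. A demand vector $\mathbf d\in[N]^K$ is then announced to all nodes. The server sends one message to each relay. Each relay sends to each of its users a function of that message and of $\mathbf d$. User $k$ must recover $F_{d_k}$ from its cache and its $r$ incoming messages.

A load $R$ is achievable if, as $B\to\infty$, every demand can be served with vanishing error probability and at most $(R+o(1))B$ bits on each link. The least achievable load is $R^\star$, and the least one under uncoded placement is $R_{\mathrm u}^\star$. Routing~\cite{ji} uses uncoded placement and achieves
\[
\Rrt=K(1-\mu)/H .
\]
A scheme achieves gain $g$ if its load is at most $\Rrt/g$.

\subsection{Shared-Link Results and the Cut-Set Bound}\label{sub:known}
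Consider a shared link with $\kappa$ users and the same $N$ and $M$. Let $S_\kappa$ be the value at $\mu$ of the lower convex envelope of the points
\begin{equation}\label{eq:S}
\left(\frac\tau\kappa,\ \frac{\binom{\kappa}{\tau+1}-\binom{\kappa-\min\{\kappa,N\}}{\tau+1}}{\binom\kappa\tau}\right),\qquad \tau\in[0:\kappa].
\end{equation}
Each ordinate is at least $1-\tau/\kappa$, so $S_\kappa\ge1-\mu$. We use three published facts.
\begin{itemize}
\item[(S1)] The optimal worst-case load under uncoded placement is $S_\kappa$~\cite[Corollary~1]{yma}. Moreover, $S_\kappa\le\sum_{i=1}^{N}(1-\mu)^i$~\cite[Eq.~(20)]{yma2}.
\item[(S2)] Every scheme has worst-case load at least $S_\kappa/2.00884$~\cite[Theorem~1]{yma2}.
\item[(S3)] Split each file into equal subfiles $F_{i,\Wc}$, one for each $\tau$-set $\Wc$ of users, and cache $F_{i,\Wc}$ at the users in $\Wc$. For each $(\tau+1)$-set $\Jc$ put
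\begin{equation}\label{eq:W}
W_\Jc=\bigoplus_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}} .
\end{equation}
User $k$ can decode from its cache and the $W_\Jc$ with $k\in\Jc$. For each demand, all the $W_\Jc$ are binary linear combinations of at most $\binom{\kappa}{\tau+1}-\binom{\kappa-\min\{\kappa,N\}}{\tau+1}$ of them~\cite[Section~IV-B]{yma}.
\end{itemize}
The messages entering any $y\ge r$ relays form a shared-link transmission for the $\binom yr$ users attached only to those relays. By (S1) and (S2), this gives the cut-set bound
\begin{equation}\label{eq:cut}
R_{\mathrm u}^\star\ge\Rcut:=\max_{y\in[r:H]}\frac1y\,S_{\binom yr},
\qquad\qquad R^\star\ge\frac{\Rcut}{2.00884}.
\end{equation}

\subsection{Caching Scheme in~\cite[Theorem~1]{wtjp}}\label{sub:old}
Let $\Zc_j$ be the collection of $j$-sets of users that have a common relay, and fix $g\in[2:K_1]$.

\paragraph*{Placement and delivery}
Each file is MDS-coded into symbols indexed by $\Zc_{g-1}$, and a symbol is cached by the users in its index. For each $\Jc\in\Zc_g$, a message of the form~\eqref{eq:W} is routed through the common relays of $\Jc$.

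\paragraph*{Performance}
The scheme achieves gain $g$ with memory
\[
\Mold(g)=N\,\frac{(g-1)|\Zc_{g-1}|}{(g-1)|\Zc_{g-1}|+g|\Zc_g|},
\]
whereas the scheme of~\cite{zy} uses $M=N(g-1)/K_1$.

\paragraph*{Limitation}
A set in $\Zc_{g-1}$ has at most $r$ common relays, each with $K_1-g+1$ further users. Counting the ways of adding one user gives $g|\Zc_g|\le r(K_1-g+1)|\Zc_{g-1}|$. Hence
\begin{equation}\label{eq:old}
\Mold(g)\ge N\,\frac{g-1}{rK_1}=\frac NK\cdot\frac{(g-1)H}{r^2}.
\end{equation}
For fixed $r$ and $g$, the total cache size must therefore grow linearly with $H$.

\section{Main Results}\label{sec:main}
The first theorem gives the loads of the new schemes. Its part (c) is the counterpart of~\cite[Theorem~1]{wtjp}.

\begin{thm}\label{thm:ach}
In an $(H,r,M,N)$ combination network with $H\ge r\ge2$, the following are achievable with uncoded placement and binary linear delivery.
\begin{itemize}
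\item[(a)] For every real $x>r-1$, the load
\[
R_{\mathrm a}(x)=\frac{S_K}{x}+(1-\mu)\binom{x-1}{r-1}.
\]
\item[(b)] For $0<\mu<1$, the load $R_{\mathrm b}=\dfrac{1-\mu}{\mu\,x_\mu}$, where $x_\mu$ is the unique $x>r$ with
\begin{equation}\label{eq:xmu}
\prod_{j=1}^r\Big(1-\frac jx\Big)^{(-1)^{r-j}\binom rj}=1-\mu .
\end{equation}
This solution satisfies $r\binom{x_\mu}{r}\ge1/\mu$. For $r=2$ we have $x_\mu=1+\sqrt{N/M}$ and $R_{\mathrm b}=\sqrt{N/M}-1$.
\item[(c)] For every real $g\ge1$, the coded caching gain $g$ with memory
\[
\Mth(g)=\frac NK\,g\,(rg)^{1/(r-1)},
\]
provided that $\Mth(g)<N$.
\end{itemize}
\end{thm}

Let $\Rth$ be the smallest of $\inf_xR_{\mathrm a}(x)$, $\Rrt$ and, when $0<\mu<1$, $R_{\mathrm b}$.

\begin{thm}\label{thm:opt}
For all $H\ge r\ge2$, $N\ge1$ and $M\in[0,N]$,
\[
\Rcut\le R_{\mathrm u}^\star\le\Rth\le\gamma_r\Rcut\le2.00884\,\gamma_r R^\star,
\]
where
\[
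\gamma_r=\big(r(r-1)^2\big)^{1/r}\Big(\frac r{r-1}\Big)^2=1+O\Big(\frac{\log r}r\Big)
\qquad\text{and}\qquad \gamma_r\le4\sqrt2 .
\]
If $N\ge K$, then $\gamma_r$ may be replaced by $\min\{\gamma_r,2\sqrt2\}$ in the chain of inequalities.
\end{thm}

In particular, $R_{\mathrm u}^\star/\Rcut\to1$ as $r\to\infty$, however $H$, $N$ and $M<N$ vary with $r$.

\subsection{The Network Code}
All vector spaces are over $\F$. Fix a real number $x>1$. The \emph{weight} of a graded space $V=\bigoplus_{d\ge0}V_d$, and that of a set $\Bc$ of homogeneous elements, are
\[
w(V)=\sum_{d\ge0}x^{-d}\dim V_d,\qquad w(\Bc)=\sum_{b\in\Bc}x^{-\deg b}.
\]

Assign a letter $\xi_h$ of degree one to each relay $h$. Consider the algebra of noncommutative polynomials in these letters, with the bracket $[u,u']=uu'-u'u$. For a nonempty $\Yc\subseteq[H]$, let $\ff_\Yc$ be the span of the iterated brackets of letters in which exactly the letters indexed by $\Yc$ occur. Repetitions are allowed, and a single letter counts as an iterated bracket. Each such bracket is a sum of words of one length, all with letter set $\Yc$. So the Lie algebra generated by the letters is $\ff=\bigoplus_\Yc\ff_\Yc$, and $[\ff_\Yc,\ff_{\Yc'}]\subseteq\ff_{\Yc\cup\Yc'}$.

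We write $U(\cdot)$ for the universal enveloping algebra and use two classical theorems, both valid over every field~\cite[Chapter~V]{jac}.
\begin{itemize}
\item \emph{Poincar\'e--Birkhoff--Witt (PBW).} Given a totally ordered basis of a Lie algebra, the nondecreasing products of basis elements, including the empty product, form a basis of its enveloping algebra.
\item \emph{Witt.} The enveloping algebra of the Lie algebra generated by a set of letters is the algebra of all noncommutative polynomials in those letters.
\end{itemize}

We now set to zero every bracket that involves more than $r$ distinct letters:
\[
\fg=\ff\Big/\bigoplus_{|\Yc|>r}\ff_\Yc\ \cong\bigoplus_{|\Yc|\le r}\ff_\Yc,\qquad U=U(\fg).
\]
User $k$ is assigned the subspace $\fn_k=\ff_{\Hc_k}$ of $\fg$. It is an ideal of $\fg$, and $[\fn_k,\fn_{k'}]=0$ for $k\ne k'$. The bracket within $\fn_k$ is the same as in $\ff$. Put $\fn=\bigoplus_k\fn_k$.

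Choose a homogeneous basis of each $\ff_\Yc$ with $|\Yc|\le r$. Order the union of these bases so that the elements of $\fn$ come last. For $|\Yc|=j$, let
\[
\Phi_j=w\big(U(\ff_\Yc)\big)=\prod_{b}\big(1-x^{-\deg b}\big)^{-1}\in[1,\infty],
\]
where $b$ runs over the basis of $\ff_\Yc$. By symmetry, $\Phi_j$ depends only on $j$ and $x$.

Finally, let $\Tc$ be the set of finite words $v=v_1\cdots v_\ell$ over the alphabet $[r-1]$ in which every symbol occurs, and set $\deg v=\ell+1$. Put $\Lambda=w(\Tc)$.

\begin{lem}\label{lem:alg}
\begin{itemize}
\item[(i)] For $j\in[r]$, $\Phi_j$ is finite if $x>j$. For $x>r$, $1/\Phi_r$ equals the left side of~\eqref{eq:xmu}.
\item[(ii)] For $x>r-1$, we have $\Lambda=1/\big(r\binom xr\big)$.
\item[(iii)] For each user $k$ and each $v\in\Tc$, there are an element $\lambda_{k,v}\in\fn_k$ of degree $\deg v$ and a linear form $c_{k,v}$ on $\fn_k$ with the following properties. The value $c_{k,v}(\lambda_{k,v'})$ is $1$ if $v=v'$ and $0$ otherwise. The form $c_{k,v}$ vanishes on $[\fn_k,\fn_k]$ and in every degree other than $\deg v$.
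\item[(iv)] For $x>r$, we have $1-1/\Phi_r\ge\Lambda$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(i) If $x>j$, the noncommutative polynomials in $j$ letters have weight $(1-j/x)^{-1}$. The theorems of Witt and PBW give
\[
\prod_{i=1}^j\Phi_i^{\binom ji}=(1-j/x)^{-1}.
\]
Every factor is at least one, so every factor is finite. For $x>r$, take logarithms in these identities for $j\in[r]$ and apply binomial inversion.

(ii) The symbols of a word in $\Tc$ can make their first appearances in $(r-1)!$ orders. The $j$-th new symbol is followed by an arbitrary, possibly empty, word in the $j$ symbols seen so far. Therefore
\[
\Lambda=\frac{(r-1)!}{x}\prod_{j=1}^{r-1}\frac{1/x}{1-j/x}=\frac{(r-1)!}{x(x-1)\cdots(x-r+1)}.
\]

(iii) Call the letters of user $k$ $\eta_0,\dots,\eta_{r-1}$, in any fixed order. Define
\[
\lambda_{k,v}=[\cdots[[\eta_0,\eta_{v_1}],\eta_{v_2}],\dots,\eta_{v_\ell}].
\]
For $z\in\ff_{\Hc_k}$, let $c_{k,v}(z)$ be the coefficient in $z$ of the word $\eta_0\eta_{v_1}\cdots\eta_{v_\ell}$. By induction on the number of brackets, this word has coefficient one in $\lambda_{k,v}$, and no other word of $\lambda_{k,v}$ begins with $\eta_0$. The word contains $\eta_0$ once, whereas every word of an element of $[\fn_k,\fn_k]$ contains $\eta_0$ at least twice. The claims follow.

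(iv) By Witt and PBW, $U(\ff_{\Hc_k})$ is the subalgebra of noncommutative polynomials generated by $\ff_{\Hc_k}$. Order words of equal length lexicographically, with $\eta_0$ as the largest letter. The largest word of $\lambda_{k,v}$ is then $\eta_0\eta_{v_1}\cdots\eta_{v_\ell}$. The largest word of a product $\lambda_{k,v^{(1)}}\cdots\lambda_{k,v^{(p)}}$ is the concatenation of those of its factors. Cutting it before each $\eta_0$ recovers $v^{(1)},\dots,v^{(p)}$. These products are thus linearly independent, and $\Phi_r\ge\sum_{p\ge0}\Lambda^p=1/(1-\Lambda)$.
\end{IEEEproof}

Let $V$ be a graded left $U$-module, and let $\fn_kV$ be the span of the products $zu$ with $z\in\fn_k$ and $u\in V$. For $z'\in\fg$ we have $z'zu=zz'u+[z',z]u$, and $[z',z]\in\fn_k$. Hence
\begin{equation}\label{eq:sub}
U\cdot\fn_kV\subseteq\fn_kV .
\end{equation}
The next lemma turns any such module of finite weight into a network code.

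\begin{lem}\label{lem:code}
Let $V$ be a graded left $U$-module with $w(V)<\infty$ and a homogeneous basis $\Bc$, both known to all nodes. Let $L>0$. Suppose that the server holds a string $X(b)$ of $\lfloor Lx^{-\deg b}\rfloor$ bits for each $b\in\Bc$, and extend $X$ linearly to each $V_d$. Then, with at most $Lw(V)/x$ bits on each link, every user $k$ can compute $X(u)$ for all homogeneous $u\in\fn_kV$.
\end{lem}
\begin{IEEEproof}
The server sends the strings $X(\xi_hb)$, $b\in\Bc$, to relay $h$, which forwards them to all its users. Only finitely many of them are nonempty, and their total length is
\[
\sum_{b\in\Bc}\lfloor Lx^{-\deg b-1}\rfloor\le Lw(V)/x .
\]
In $U$, each element of $\fn_k$ is a sum of nonempty words in the letters of $\Hc_k$. Grouping words by their first letter, we can write any $u\in\fn_kV$ of degree $d$ as $u=\sum_{h\in\Hc_k}\xi_hu_h$ with $u_h\in V_{d-1}$. So $X(u)=\sum_{h\in\Hc_k}X(\xi_hu_h)$ is a sum of strings received by user $k$.
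\end{IEEEproof}

For example, let $r=2$, $z=[\xi_1,\xi_2]$ and $z'=[\xi_3,\xi_4]$. These two elements commute in $U$, so for $V=U$ we get
\[
X(zz')=X(\xi_1\xi_2z')\oplus X(\xi_2\xi_1z')=X(\xi_3\xi_4z)\oplus X(\xi_4\xi_3z).
\]
The users on relays $\{1,2\}$ and $\{3,4\}$ decode the same string, although they share no relay.

We will store data in the strings $X(b)$. For any $\Bc'\subseteq\Bc$, dominated convergence shows that the available space is
\begin{equation}\label{eq:room}
\sum_{b\in\Bc'}\lfloor Lx^{-\deg b}\rfloor=L\big(w(\Bc')-o(1)\big)\qquad(L\to\infty).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ach}}
Part (a) follows from a statement about arbitrary linear requests.

\begin{lem}\label{lem:linear}
Suppose that the server holds $n$ packets of $P$ bits and that each user wants $m$ binary linear combinations of them, with coefficients known to all nodes. For every $x>r-1$, all requests can be met with
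\[
\Big(\frac nx+m\binom{x-1}{r-1}+o(1)\Big)P
\]
bits on each link, as $P\to\infty$.
\end{lem}
\begin{IEEEproof}
Let $\alpha_1,\dots,\alpha_m$ and $e_1,\dots,e_n$ be the standard bases of $\F^m$ and $\F^n$. Let $A_k:\F^m\to\F^n$ map $\alpha_i$ to the coefficient vector of the $i$-th request of user $k$.

\emph{The module.} Let $C$ be the graded space with basis $\Tc$, and put
\[
V^0=\F^m\oplus(\F^n\otimes C),
\]
where $\F^m$ and $\F^n$ have degree zero. Let $z\in\fn_k$ act as zero on $\F^n\otimes C$, and on $\F^m$ by
\[
z\cdot\alpha=\sum_{v\in\Tc}c_{k,v}(z)\,A_k\alpha\otimes v .
\]
Extend this linearly to $z\in\fn$. The product of any two of these operators is zero. Also, $[\fn,\fn]=\bigoplus_k[\fn_k,\fn_k]$ acts as zero by Lemma~\ref{lem:alg}(iii). So $V^0$ is a graded $\fn$-module, and we may form the graded $U$-module
\[
V=U\otimes_{U(\fn)}V^0 .
\]
Let $\Pc$ be the set of PBW monomials with no factor from $\fn$. By Lemma~\ref{lem:alg}(i), its weight
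\[
\omega=w(\Pc)=\prod_{j=1}^{r-1}\Phi_j^{\binom Hj}
\]
is finite for $x>r-1$. Since the basis of $\fn$ comes last, PBW shows that $U$ is a free right $U(\fn)$-module with basis $\Pc$. Thus $V$ has a basis consisting of the elements $\pi\otimes\alpha_i$ and $\pi\otimes e_j\otimes v$, with $\pi\in\Pc$, $i\in[m]$, $j\in[n]$ and $v\in\Tc$. In particular,
\[
w(V)=\omega(m+n\Lambda).
\]

\emph{Encoding.} Fix $\epsilon>0$ and let $L=(1+\epsilon)P/(\omega\Lambda)$. The pairs $(\pi,v)\in\Pc\times\Tc$ have total weight $\omega\Lambda$. By~\eqref{eq:room}, for large $P$ we can pad the packets with zeros and cut all of them in the same way into pieces indexed by these pairs, where piece $(\pi,v)$ has $\lfloor Lx^{-\deg\pi-\deg v}\rfloor$ bits. Let $X(\pi\otimes e_j\otimes v)$ be piece $(\pi,v)$ of packet $j$, let $X(\pi\otimes\alpha_i)=0$, and apply Lemma~\ref{lem:code}.

\emph{Decoding.} By Lemma~\ref{lem:alg}(iii) and~\eqref{eq:sub},
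\[
\pi\otimes A_k\alpha_i\otimes v=\pi\,\lambda_{k,v}\,(1\otimes\alpha_i)\in\fn_kV .
\]
User $k$ therefore learns the value of $X$ on this element, which is piece $(\pi,v)$ of its $i$-th request. This holds for all $\pi$, $v$ and $i$.

\emph{Load.} Each link carries at most
\[
\frac{Lw(V)}x=(1+\epsilon)\Big(\frac nx+\frac m{x\Lambda}\Big)P
\]
bits, and $1/(x\Lambda)=\binom{x-1}{r-1}$ by Lemma~\ref{lem:alg}(ii). The factor $\omega$, the only quantity that depends on $H$, has cancelled. Since $\epsilon$ is arbitrary, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (a)]
For an integer $t\in[0:K-1]$, use the placement and messages of (S3) with $\kappa=K$ and $\tau=t$. Apply Lemma~\ref{lem:linear} with
\[
P=\frac{B}{\binom Kt},\qquad n\le\binom K{t+1}-\binom{K-\min\{K,N\}}{t+1},\qquad m=\binom{K-1}t .
\]
Then $nP/B$ is at most the ordinate in~\eqref{eq:S}, and $mP/B=1-\mu$. For $t=K$ nothing is sent. The term $(1-\mu)\binom{x-1}{r-1}$ is affine in $\mu$, so memory sharing with one common value of $x$ gives $R_{\mathrm a}(x)$ for every $M$.
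\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
By Lemma~\ref{lem:alg}, $\Phi_r$ is a nonconstant power series in $1/x$ with nonnegative coefficients. So $1/\Phi_r$ is strictly increasing on $(r,\infty)$. The product formula shows that it is continuous, with limits $0$ and $1$ at the two ends. Hence $x_\mu$ exists and is unique. From now on $x=x_\mu$, so that $\Phi_r=1/(1-\mu)$. Parts (ii) and (iv) of Lemma~\ref{lem:alg} give $r\binom xr\ge1/\mu$. For $r=2$, equation~\eqref{eq:xmu} reads $(x-1)^{-2}=\mu$, which gives the stated formulas.

\emph{Placement.} We use the subfile sizes of decentralized caching~\cite{mandec}. For each nonempty $\Wc\subseteq[K]$, the subfile $F_{i,\Wc}$ has $\lfloor B\mu^{|\Wc|}(1-\mu)^{K-|\Wc|}\rfloor$ bits and is cached by the users in $\Wc$. The remaining bits form $F_{i,\emptyset}$. Each user stores at most $\mu B$ bits of each file.

\emph{Delivery.} Form $W_\Jc$ as in~\eqref{eq:W} for every nonempty $\Jc\subseteq[K]$. With $p_\Jc=\mu^{|\Jc|}(1-\mu)^{K-|\Jc|}$, this message has at most $\frac{1-\mu}{\mu}p_\Jc B+2^K$ bits.

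Take $V=U$ with its PBW basis. Its weight $w(U)=\omega\Phi_r^K$ is finite. Let $\Bc_\Jc$ be the set of PBW monomials that contain a factor from $\fn_k$ if and only if $k\in\Jc$. These sets are disjoint, and
\[
w(\Bc_\Jc)=\omega(\Phi_r-1)^{|\Jc|}=p_\Jc\,w(U).
\]
Fix $\epsilon>0$ and put $L=(1+\epsilon)\frac{1-\mu}{\mu}B/w(U)$. By~\eqref{eq:room}, for large $B$ the message $W_\Jc$ fits into the strings $X(b)$ with $b\in\Bc_\Jc$. Write it there, set all unused bits to zero, and apply Lemma~\ref{lem:code}.

If $k\in\Jc$, then $\Bc_\Jc\subseteq\fn_kU$ by~\eqref{eq:sub}. So user $k$ obtains $W_\Jc$, and it extracts $F_{d_k,\Jc\setminus\{k\}}$ with the help of its cache. These are all the subfiles that it lacks.

\emph{Performance.} Each link carries at most $Lw(U)/x=(1+\epsilon)R_{\mathrm b}B$ bits.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
Suppose that $0<\mu<1$ and $rt\ge1$. Part (b) gives $\binom Hr=t/\mu\le rt\binom{x_\mu}r$, so Lemma~\ref{lem:binom} yields
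\begin{equation}\label{eq:gain}
H\le(rt)^{1/r}x_\mu,\qquad\text{and hence}\qquad
\frac{\Rrt}{R_{\mathrm b}}=\frac{t\,x_\mu}H\ge\Big(\frac{t^{r-1}}r\Big)^{1/r}.
\end{equation}
For $t=g(rg)^{1/(r-1)}$ the last expression equals $g$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:opt}}
In view of~\eqref{eq:cut} and Theorem~\ref{thm:ach}, it remains to bound $\Rth/\Rcut$. All loads vanish at $\mu=1$, so assume $\mu<1$. We first show that a moderate number of users already needs almost the full shared-link load.

\begin{lem}\label{lem:sat}
For $\kappa\in[K]$, the inequality
\begin{equation}\label{eq:sat}
\frac{1-\mu}{S_\kappa}\le\frac1s+\frac1\kappa
\end{equation}
holds with $s=S_K/(1-\mu)$. If $N\ge K$ and $\mu>0$, it also holds with $s=1/\mu$.
\end{lem}
\begin{IEEEproof}
For $\nu\ge0$ define $f(\nu)=1+\sum_{i=1}^{N-1}\max\{1-\nu,0\}^i$. Let $\tau<\kappa$ and $\nu=\tau/\kappa$. The ordinate in~\eqref{eq:S} equals
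\[
\frac{1-\nu}{\nu+1/\kappa}\,(1-\theta),
\]
where $\theta$ is the probability that a uniform $(\tau+1)$-subset of $[\kappa]$ avoids $\min\{\kappa,N\}$ given elements. If $N\ge\kappa$, then $\theta=0$. Otherwise
\[
\theta=\prod_{l=0}^{N-1}\max\Big\{1-\frac{\tau+1}{\kappa-l},0\Big\}\le(1-\nu-1/\kappa)^N .
\]
In both cases the ordinate is at least $(1-\nu)f(\nu+1/\kappa)$, and this is also true for $\tau=\kappa$. This lower bound is a product of nonnegative, nonincreasing convex functions of $\nu\in[0,1]$, so it is convex. Therefore $S_\kappa\ge(1-\mu)f(\mu+1/\kappa)$.

The continuous function $1/f(\nu)-\nu$ is nonincreasing, because it equals $1/\sum_{i=1}^N(1-\nu)^{-i}$ for $\nu<1$ and $1-\nu$ for $\nu\ge1$. Consequently
\[
\frac{1-\mu}{S_\kappa}\le\frac1{f(\mu+1/\kappa)}\le\frac1{f(\mu)}+\frac1\kappa .
\]
The first claim follows, since $S_K\le(1-\mu)f(\mu)$ by (S1). If $N\ge K$, the points~\eqref{eq:S} lie on the convex curve $(1-\nu)/(\nu+1/\kappa)$, which proves the second claim.
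\end{IEEEproof}

Both choices of $s$ satisfy $s\ge1$. For either choice, \eqref{eq:cut} and~\eqref{eq:sat} give
\begin{equation}\label{eq:D}
\Rcut\ge\frac{(1-\mu)s}{D(y)}\quad\text{for } y\in[r:H],\qquad\text{where } D(y)=y\Big(1+\frac{s}{\binom yr}\Big).
\end{equation}
For $r=2$ we will take $y=j+1$, where $j\ge1$ is an integer nearest to $\sqrt{2s}$. Then
\begin{equation}\label{eq:D2}
D(j+1)=1+j+\frac{2s}j=1+2\sqrt{2s}+\frac{(j-\sqrt{2s})^2}{j}\le2\sqrt{2s}+\frac54 .
\end{equation}

\paragraph*{Arbitrary $N$}
Take $s=S_K/(1-\mu)$. Now~\eqref{eq:D} also holds for integers $y>H$, because $\Rcut\ge S_K/H$ and $D(y)>H$. Theorem~\ref{thm:ach}(a) can be written as
\[
R_{\mathrm a}(x)=\frac{1-\mu}{x}\Big(s+r\binom xr\Big).
\]

If $r=2$, then $\inf_{x>1}R_{\mathrm a}(x)=(1-\mu)(2\sqrt s-1)$. By~\eqref{eq:D2}, $D(j+1)\le\sqrt2(2\sqrt s+1)$. Thus
\[
\Rth/\Rcut\le\sqrt2\,(4s-1)/s<4\sqrt2=\gamma_2 .
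\]

If $r\ge3$, define $x>r-1$ and $y'>r$ by
\[
\binom xr=\frac s{r(r-1)},\qquad\binom{y'}r=(r-1)s,
\]
and put $y=\lceil y'\rceil$. Then
\[
R_{\mathrm a}(x)=\frac{(1-\mu)s}{x}\cdot\frac r{r-1},\qquad D(y)\le y\,\frac r{r-1}.
\]
Let $a=(r(r-1)^2)^{1/r}$. The quantity $\big(\frac{r+1}{r-1}\big)^r$ decreases with $r$, since its logarithm is $2\sum_{i\ge0}r^{-2i}/(2i+1)$, and it equals $8$ at $r=3$. As $a^r\ge12$, we get $a\ge\frac{r+1}{r-1}$, that is, $(a-1)(r-1)/2\ge1$. Lemma~\ref{lem:binom} now gives $y\le y'+1\le ax$. Hence
\[
\frac{\Rth}{\Rcut}\le\frac yx\Big(\frac r{r-1}\Big)^2\le\gamma_r .
\]
We have $\gamma_3<5.16$, and $\gamma_r\le r^{3/r}(4/3)^2<5.03$ for $r\ge4$. So $\gamma_r\le4\sqrt2$ for all $r$. Also $0\le\ln\gamma_r\le\frac{3\ln r}{r}+\frac2{r-1}$, which gives the stated asymptotics.

\paragraph*{The case $N\ge K$}
For $\mu=0$, routing meets the cut-set bound. Let $\mu>0$ and take $s=1/\mu$, so that $K=ts$. From~\eqref{eq:D},
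\begin{equation}\label{eq:two}
\frac{R_{\mathrm b}}{\Rcut}\le\frac{D(y)}{x_\mu}\quad\text{for }y\in[r:H],
\qquad\qquad\frac{\Rrt}{\Rcut}\le1+t .
\end{equation}
The second inequality uses $y=H$, for which $D(H)=H(1+1/t)$.

Let $r=2$, so that $x_\mu=1+\sqrt s$. If $j+1\le H$, then~\eqref{eq:D2} and~\eqref{eq:two} give $R_{\mathrm b}\le2\sqrt2\Rcut$. Otherwise $H\le j\le\sqrt{2s}+1/2$. Then $K=H(H-1)/2<s$, so $t<1$ and $\Rrt\le2\Rcut$.

For $r\ge3$ we show that $\Rth/\Rcut\le11/4$, which is less than $2\sqrt2$.
\begin{itemize}
\item If $t\le7/4$, routing suffices by~\eqref{eq:two}.
\item If $t\ge8/3$, define $y'\in(r,H]$ by $\binom{y'}r=8s/3$, and let $y=\lceil y'\rceil\le H$. By Theorem~\ref{thm:ach}(b), $\binom{y'}r\le\frac{8r}3\binom{x_\mu}r\le2^r\binom{x_\mu}r$. Lemma~\ref{lem:binom} gives $y\le y'+1\le2x_\mu$. Thus $D(y)/x_\mu\le2(1+3/8)=11/4$.
\item If $7/4<t<8/3$, take $y=H$. By~\eqref{eq:gain},
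\[
D(H)/x_\mu\le(rt)^{1/r}(1+1/t)\le(3t)^{1/3}(1+1/t),
\]
where we used that $(rt)^{1/r}$ decreases in $r$ when $rt>e$. The right side is convex in $\ln t$ and is at most $11/4$ at both ends of the interval.
\end{itemize}
This completes the proof of Theorem~\ref{thm:opt}.\hfill$\blacksquare$

\subsection{Comparison between Theorem~\ref{thm:ach} and~\cite[Theorem~1]{wtjp}}

\begin{cor}\label{cor:cmp}
Let $H>r\ge2$.
\begin{itemize}
\item[(i)] For $g\in[2:K_1]$,
\[
\frac{\Mth(g)}{\Mold(g)}\le\frac{2r^2(rg)^{1/(r-1)}}{H}.
\]
So Theorem~\ref{thm:ach} achieves gain $g$ with strictly less memory whenever $H>2r^2(rg)^{1/(r-1)}$. For fixed $r$, the ratio tends to zero if $H\to\infty$ and $g=o(K_1)$.
\item[(ii)] At $M=N/K_1$, the loads of the schemes in~\cite[Theorem~1]{wtjp} and~\cite{zy}, with memory sharing allowed, are at least
\[
\frac{H^{1-1/r}}{r(r+1)}\,\Rth .
\]
\end{itemize}
\end{cor}
\begin{IEEEproof}
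The bound in (i) follows from~\eqref{eq:old} and $g/(g-1)\le2$. When it is below one, $\Mth(g)<\Mold(g)\le N$, so Theorem~\ref{thm:ach}(c) applies. The limit follows from $K_1\le H^{r-1}$.

For (ii), Section~\ref{sub:old} shows that all corner points of both schemes satisfy $g\le1+rK_1\mu$. They therefore lie on or above the curve
\[
\mu\mapsto\frac KH\cdot\frac{1-\mu}{1+rK_1\mu}.
\]
This curve is convex, so the same holds after memory sharing. At $\mu=1/K_1$ their loads are thus at least $\Rrt/(r+1)$. At this point $t=H/r$, and~\eqref{eq:gain} gives $\Rrt\ge R_{\mathrm b}H^{1-1/r}/r$.
\end{IEEEproof}

For these two schemes, the question raised in~\cite{wtjp} therefore has a negative answer for every fixed $r\ge2$.

\subsection{Numerical Results}
Table~\ref{tab:mem} lists the values of $KM/N$ used to achieve several gains in a network with $H=200$ and $r=2$. Table~\ref{tab:gap} lists the guarantees of Theorem~\ref{thm:opt} under uncoded placement, rounded up.

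\begin{table}[ht]
\centering
\caption{$KM/N$ for gain $g$, with $H=200$ and $r=2$}\label{tab:mem}
\begin{tabular}{lcccc}
\toprule
$g$ & 2 & 5 & 10 & 20\\
\midrule
Scheme of \cite{zy} & 100 & 400 & 900 & 1900\\
\cite[Theorem~1]{wtjp} & 50.1 & 400 & 900 & 1900\\
\cite[Theorem~1]{wanasym} & 50.1 & 202.0 & 460.4 & 997.6\\
Theorem~\ref{thm:ach}(c) & 8 & 50 & 200 & 800\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Upper bounds on $\Rth/R_{\mathrm u}^\star$, valid for all $H$ and all $M<N$}\label{tab:gap}
\begin{tabular}{lcccccc}
\toprule
$r$ & 2 & 3 & 5 & 10 & 20 & 100\\
\midrule
any $N$ & 5.66 & 5.16 & 3.76 & 2.42 & 1.73 & 1.18\\
$N\ge K$ & 2.83 & 2.83 & 2.83 & 2.42 & 1.73 & 1.18\\
\bottomrule
\end{tabular}
\end{table}

The new schemes do not win at every operating point. In small networks, or with large caches, earlier schemes can be better. For $H=4$ and $r=2$, for instance, \cite[Theorem~1]{wtjp} achieves $g=2$ with $KM/N=6/5$, while Theorem~\ref{thm:ach}(c) does not apply.

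\section{Conclusions}\label{sec:concl}
A network code built from a quotient of a free Lie algebra lets the standard shared-link placements come within an explicit factor of the cut-set bound in every combination network with $r\ge2$. Under uncoded placement this factor tends to one as $r$ grows, uniformly in the other parameters. Three questions remain open. The first is the exact tradeoff for fixed $r$. The second is the factor $2.00884$ for coded placement, which comes from the shared-link converse and would shrink with any improvement of that factor. The third is subpacketization: our codes need very long files, and we have not tried to shorten them.

\end{document}
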